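\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\C}{{\mathbf C}}
\newcommand{\I}{{\rm I}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\class}[1]{\mathfrak{#1}}
\newcommand{\eqlaw}{\stackrel{\mathcal{L}}{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Capacity of Block Multiantenna Channels: A Proof Without Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit multiantenna channels with white Gaussian noise and an average power constraint, whose matrix is known at the receiver and has a distribution invariant under right multiplication by $\I_d\otimes U$ for every $N\times N$ unitary $U$. Diaz and P\'erez-Abreu proved that the ergodic capacity of such a channel is achieved by a Gaussian input with covariance of the form $\Phi\otimes\I_N$. The existing proofs first reduce the problem to Gaussian inputs and then symmetrize the covariance by averaging over a group. We show that the second stage can be omitted. The theorem follows from the definition of capacity by one application of Gibbs' inequality, with no moment assumption on the channel. We also give a short proof of the companion asymptotic capacity theorem, for channels whose normalized blocks converge in $*$-distribution.
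\end{abstract}

\section{Introduction}
\label{Section:Introduction}

\IEEEPARstart{S}{ince} Telatar's analysis of the i.i.d.\ Rayleigh channel \cite{Te99}, capacity theorems for multiantenna systems have usually been proved in two stages. In the first, the maximum entropy property of the Gaussian distribution turns an optimization over input distributions into one over covariance matrices. In the second, the symmetries of the channel and the concavity of $\log\det$ narrow down the covariance matrices to be examined. Tulino et al.\ \cite{LoTuVe06} and Bjelakovi\'c and Boche \cite{BjBo06} treated correlated channels in this way, and Abbe et al.\ \cite{AbTeZh05} related optimal covariances to the commutant of a group of symmetries.

Diaz and P\'erez-Abreu \cite{DiPe17} followed this plan for channels with block symmetries. The model is
\begin{equation*}
y=Hx+n,
\end{equation*}
where $H$ is an $r\times dN$ complex random matrix known at the receiver, $n$ is a circularly symmetric Gaussian vector with covariance $\I_r$, and $H$, $x$, $n$ are independent. (In \cite{DiPe17}, $r=dN$.) For a power $P>0$, the ergodic capacity is defined as
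\begin{equation}
\label{eq:DefCapacity}
C(H)=\sup_{\E\|x\|^2\leq P} I(x;(y,H)).
\end{equation}
Their main result \cite[Th.~1]{DiPe17} says that if $H\eqlaw H(\I_d\otimes U)$ for every $N\times N$ unitary $U$, then this supremum is attained by a Gaussian input with covariance $\frac{P}{N}\Phi\otimes\I_N$ for some $d\times d$ matrix $\Phi$.

The original proof takes the first stage from Telatar. It then averages the covariance over permutations, diagonalizes the resulting blocks, and averages again. The simplest proof we are aware of is due to Diaz \cite[Cor.~4]{Di16}, as part of a theory for arbitrary groups of symmetries. Stripped to the block case, it has three steps:
\begin{itemize}
\item[a)] reduce to Gaussian inputs by maximum entropy;
\item[b)] show, by the concavity of $\log\det$ and Jensen's inequality, that averaging the covariance against the Haar measure of a group of symmetries does not decrease the mutual information;
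\item[c)] compute that average.
\end{itemize}

In this paper we change step a) so that it proves the whole theorem. The usual proof of a) applies Gibbs' inequality to compare the output with that of a Gaussian input having the same $(dN)^2$ second moments as $x$. We compare it instead with the output of a Gaussian input that already has block form, chosen from the $d^2$ block traces of $\E(xx^*)$. The mismatch produces an error term which is linear in $\E(xx^*)$, and the symmetry of $H$ makes its mean depend on those block traces alone. Steps b) and c) disappear. No measure on a group is introduced, and the only fact needed about the unitary matrices is that a matrix commuting with all of them is scalar.

The ingredients have well-known precedents. Bounding mutual information through an auxiliary output distribution is the duality method; see Lapidoth and Moser \cite{LaMo03}. The matrix $G$ that governs our error term is the gradient appearing in the optimality conditions of \cite{LoTuVe06,BjBo06}. The closest computation we know is that of Collins and Polyanskiy \cite[eq.~(52)]{CoPo19}. For real isotropic fading, whose capacity they take from \cite{Te99}, they show that the conditional mean of the information density depends on the input only through its norm. This is the analogue for $d=1$ of the cancellation used here. Our contribution is to choose the comparison distribution from the block traces of the input, so that this cancellation proves the block theorem without any knowledge of the optimal $\Phi$.

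We also reprove the asymptotic capacity theorem \cite[Th.~2]{DiPe17}, which assumes that the normalized blocks of the channel matrix converge in $*$-distribution. The argument is a form of the classical method of moments. One Taylor expansion replaces the subsequences, the weak convergence, and the passage to the limit in an unbounded integrand of the original proof.

Section~\ref{Section:MainResults} states the two theorems, and Section~\ref{Section:Applications} derives two special cases. Appendix~\ref{Appendix:Notation} lists the notation, Appendix~\ref{Appendix:Proofs} contains the proofs, and Appendix~\ref{Appendix:FreeProbability} recalls the definitions needed for the asymptotic theorem.

\section{Main results}
\label{Section:MainResults}

We keep the terminology of \cite{DiPe17}, but allow any number $r$ of receiving antennas. Gaussian vectors are always centered and circularly symmetric.

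\subsection{$\class{B}$-channels and $\class{S}$-channels}

Let $\calK_d$ be the compact set of positive semidefinite $d\times d$ matrices of trace one. For $\Phi\in\calK_d$, put
\begin{equation}
\label{eq:DefPsi}
\Psi_H(\Phi)=\E\log\det\left(\I_r+\frac{P}{N}H(\Phi\otimes\I_N)H^*\right).
\end{equation}
The integrand is nonnegative, so $\Psi_H(\Phi)\in[0,\infty]$ is defined for every $H$.

\begin{definition}
An $r\times dN$ random matrix $H$ belongs to $\class{B}_{d,N}$ if, for every $P>0$, the function $\Psi_H$ attains its maximum and
\begin{equation*}
C(H)=\max_{\Phi\in\calK_d}\Psi_H(\Phi).
\end{equation*}
\end{definition}

\begin{definition}
An $r\times dN$ random matrix $H$ belongs to $\class{S}_{d,N}$ if every $U\in\calU(N)$ satisfies
\begin{equation}
\label{eq:Symmetry}
H\eqlaw H(\I_d\otimes U).
\end{equation}
\end{definition}

Call a set $\calF\subset\calU(N)$ \emph{irreducible} if only the scalar matrices commute with all its elements. It need not be a group. The set $\calU(N)$ is irreducible: a matrix commuting with the reflections $\I_N-2vv^*$, $\|v\|=1$, has every unit vector as an eigenvector.

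\begin{theorem}
\label{Theorem:Capacity}
Let $H$ be an $r\times dN$ random matrix satisfying \eqref{eq:Symmetry} for all $U$ in an irreducible set $\calF\subset\calU(N)$. Then $H\in\class{B}_{d,N}$. In particular, $\class{S}_{d,N}\subset\class{B}_{d,N}$.
\end{theorem}

For $r=dN$, the last assertion is \cite[Th.~1]{DiPe17}. The formulation with $\calF$ and arbitrary $r$ can also be deduced from \cite{Di16}; what is new here is the proof.

The proof rests on one inequality. Let $Q=\E(xx^*)$, let $R$ be any positive definite matrix, and put $A=\I_r+HRH^*$. Then
\begin{equation}
\label{eq:Idea}
I(x;(y,H))\leq\E\log\det A+\Tr\big(G(Q-R)\big),
\end{equation}
where $G=\E(H^*A^{-1}H)$. If the $N\times N$ blocks of $R$ are scalar, then \eqref{eq:Symmetry} forces the blocks of $G$ to be scalar. The last term therefore vanishes when $R$ has the same block traces as $Q$. In Appendix~\ref{Appendix:Proofs} we make this choice, adding a multiple of the identity to keep $R$ invertible.

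\begin{remark}
For Gaussian $x$, inequality \eqref{eq:Idea} is the expectation of $\log t\leq t-1$ summed over the eigenvalues of $A^{-1}(\I_r+HQH^*)$, which is the tangent form of the concavity of $\log\det$. Thus steps a) and b) of the Introduction can be seen as two uses of the same inequality. The present proof uses it once.
\end{remark}

\subsection{Asymptotic capacity of $\class{B}$-channels}

Let $\calA$ be a unital $C^*$-algebra with a tracial state $\varphi$, and let $\tau=\tr\otimes\varphi$ be the induced state on ${\rm M}_d(\calA)$.

\begin{definition}
For ${\bf H}\in{\rm M}_d(\calA)$ and $\Phi\in\calK_d$, let
\begin{equation*}
\Psi_{\bf H}(\Phi)=\tau\big(\log(1+P{\bf H}\Phi{\bf H}^*)\big).
\end{equation*}
The abstract capacity of ${\bf H}$ is $C({\bf H})=\max_{\calK_d}\Psi_{\bf H}$.
\end{definition}

The maximum exists because $\Psi_{\bf H}$ is continuous. Equivalently, $\Psi_{\bf H}(\Phi)$ is the integral of $\log(1+Pt)$ against the spectral distribution of ${\bf H}\Phi{\bf H}^*$.

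\begin{theorem}
\label{Theorem:Asymptotic}
Fix $d$ and $P>0$. Let $H_{dN}$, $N\geq1$, be $dN\times dN$ random matrices such that the $N\times N$ blocks of $H_{dN}/\sqrt N$ converge in $*$-distribution to the entries of some ${\bf H}\in{\rm M}_d(\calA)$. Then
\begin{equation}
\label{eq:Uniform}
\delta_N:=\sup_{\Phi\in\calK_d}\left|\frac{\Psi_{H_{dN}}(\Phi)}{dN}-\Psi_{\bf H}(\Phi)\right|\longrightarrow0.
\end{equation}
Suppose in addition that $H_{dN}\in\class{B}_{d,N}$ for all $N$, and let $\Phi_0$ be any maximizer of $\Psi_{\bf H}$. Then
\begin{equation*}
\lim_{N\to\infty}\frac{C(H_{dN})}{dN}=C({\bf H})=\lim_{N\to\infty}\frac{I(x_N;(y_N,H_{dN}))}{dN},
\end{equation*}
where $x_N$ is Gaussian with covariance $\frac{P}{N}\Phi_0\otimes\I_N$ and $y_N$ is the corresponding output.
\end{theorem}

The second assertion is \cite[Th.~2]{DiPe17}.

\section{Applications}
\label{Section:Applications}

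\subsection{Unitarily invariant channels}

If $H$ is $r\times N$ and $H\eqlaw HU$ for all $U\in\calU(N)$, then Theorem~\ref{Theorem:Capacity} applies with $d=1$. Since $\calK_1=\{1\}$,
\begin{equation*}
C(H)=\E\log\det\left(\I_r+\frac{P}{N}HH^*\right).
\end{equation*}
For i.i.d.\ Rayleigh fading this is Telatar's theorem \cite{Te99}, no part of which is assumed in our proof.

\subsection{Channels with finitely many prescribed symmetries}

In \cite[Remark~1]{DiPe17}, condition \eqref{eq:Symmetry} is weakened by imposing it only for the permutation matrices and for a certain unitary $U_0$ with first column $N^{-1/2}(1,\ldots,1)^T$. Theorem~\ref{Theorem:Capacity} covers this version too, because these matrices form an irreducible set. Indeed, for $N=1$ there is nothing to check. For $N\geq2$, a matrix commuting with all permutations has constant diagonal and constant off-diagonal entries, so it equals $\alpha\I_N+\beta{\rm J}_N$. Since
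\begin{equation*}
U_0^*{\rm J}_NU_0={\rm diag}(N,0,\ldots,0)\neq{\rm J}_N,
\end{equation*}
it commutes with $U_0$ only if $\beta=0$.

\appendices

\section{Notation}
\label{Appendix:Notation}

\begin{itemize}
\item[--] $\log$: the natural logarithm;
\item[--] $\E$ and $\eqlaw$: expectation and equality in distribution;
\item[--] $\Tr$ and $\tr$: the trace and the normalized trace;
\item[--] $\I_N$ and ${\rm J}_N$: the $N\times N$ identity and all-ones matrices;
\item[--] $\calU(N)$: the $N\times N$ unitary matrices;
\item[--] ${\rm M}_d(\calA)$: the $d\times d$ matrices over $\calA$;
\item[--] $A\leq B$: the matrix $B-A$ is positive semidefinite;
\item[--] $Q^{(i,j)}$, $1\leq i,j\leq d$: the $N\times N$ blocks of a $dN\times dN$ matrix $Q$;
\item[--] $\Phi\otimes U$: the matrix with blocks $\Phi_{i,j}U$.
\end{itemize}

\section{Proofs of the main results}
\label{Appendix:Proofs}

We use two textbook facts \cite{CoTh06}. First, if $\E\|x\|^2<\infty$, then conditionally on $H$ the output has a positive bounded density $p_H$ with finite second moments. Its entropy $h(p_H)=-\int p_H\log p_H$ is therefore finite, and
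\begin{equation}
\label{eq:MutualInformation}
I(x;(y,H))=\E\big(h(p_H)-r\log(\pi e)\big),
\end{equation}
where $r\log(\pi e)$ is the entropy of the noise. Second, Gibbs' inequality states that $h(p_H)\leq-\int p_H\log q$ for every positive density $q$, with equality if $q=p_H$. It is $\log t\leq t-1$ at $t=q/p_H$, integrated against $p_H$.

Note also that, for an $r\times r$ matrix $B\geq0$ and $s\geq1$,
\begin{equation}
\label{eq:Scaling}
\log\det(\I_r+sB)\leq\log\det(\I_r+B)+r\log s,
\end{equation}
since $1+s\lambda\leq s(1+\lambda)$ for each eigenvalue $\lambda$ of $B$.

\begin{IEEEproof}[Proof of Theorem~\ref{Theorem:Capacity}]
Let $x$ be any input with $\E\|x\|^2\leq P$, and let $Q=\E(xx^*)$. Given a $dN\times dN$ matrix $R\geq0$, put $A=\I_r+HRH^*$, so that
\begin{equation*}
\E(yy^*\mid H)=A+H(Q-R)H^*.
\end{equation*}
Gibbs' inequality with $q(v)=e^{-v^*A^{-1}v}/\det(\pi A)$ gives
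\begin{multline}
\label{eq:Gibbs}
h(p_H)-r\log(\pi e)\\
\leq\log\det A+\Tr\big(H^*A^{-1}H(Q-R)\big).
\end{multline}
If $x$ is Gaussian with covariance $R$, equality holds and the last term is zero. Hence $\Psi_H(\Phi)$ is the mutual information of the Gaussian input with covariance $\frac{P}{N}\Phi\otimes\I_N$, and $C(H)\geq\sup\Psi_H$.

For the converse, let $S=(\Tr Q^{(i,j)})_{i,j=1}^d$. This is a sum of $N$ principal submatrices of $Q$, so $S\geq0$, and $\Tr S=\Tr Q\leq P$. Given $s>1$, choose $\epsilon>0$ so that $S+\epsilon\I_d$ has trace $sP$. Then $S+\epsilon\I_d=sP\Phi$ with $\Phi\in\calK_d$. Take
\begin{equation*}
R=\frac1N(S+\epsilon\I_d)\otimes\I_N,\qquad G=\E(H^*A^{-1}H).
\end{equation*}
This expectation exists because $0\leq H^*A^{-1}H\leq R^{-1}$: with $K=HR^{1/2}$, we have
\begin{equation*}
K^*(\I_r+KK^*)^{-1}K=\I_{dN}-(\I_{dN}+K^*K)^{-1}\leq\I_{dN}.
\end{equation*}

Let $V=\I_d\otimes U$ with $U\in\calF$. Since $VRV^*=R$, replacing $H$ by $HV$ leaves $A$ unchanged, and \eqref{eq:Symmetry} gives $G=V^*GV$. Thus each block of $G$ commutes with all of $\calF$, so $G=\Gamma\otimes\I_N$ for some $\Gamma\geq0$. Consequently
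\begin{equation*}
\Tr\big(G(Q-R)\big)=\Tr(\Gamma S)-\Tr\big(\Gamma(S+\epsilon\I_d)\big)\leq0.
\end{equation*}
Taking expectations in \eqref{eq:Gibbs} and using \eqref{eq:MutualInformation} and \eqref{eq:Scaling}, we get
\begin{equation*}
I(x;(y,H))\leq\E\log\det A\leq\Psi_H(\Phi)+r\log s.
\end{equation*}
Since $x$ and $s>1$ were arbitrary, $C(H)=\sup\Psi_H$.

Finally, the supremum is attained, by the dichotomy noted in \cite[Prop.~4]{Di16}. This is clear if $\Psi_H(\I_d/d)=\infty$. Otherwise, since $\Phi\leq\I_d$ on $\calK_d$, inequality \eqref{eq:Scaling} with $s=d$ bounds the integrand in \eqref{eq:DefPsi} by its value at $\I_d/d$ plus $r\log d$. By dominated convergence, $\Psi_H$ is then continuous on the compact set $\calK_d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Theorem:Asymptotic}]
For $\Phi\in\calK_d$, write
\begin{equation*}
X_N=\frac1N H_{dN}(\Phi\otimes\I_N)H_{dN}^*,\qquad{\bf X}={\bf H}\Phi{\bf H}^*,
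\end{equation*}
and let $f(t)=\log(1+Pt)$. The difference in \eqref{eq:Uniform} is $\E\tr f(X_N)-\tau(f({\bf X}))$.

For a polynomial $p$, block multiplication shows that $\E\tr p(X_N)$ is a polynomial of degree at most $\deg p$ in the entries of $\Phi$. Its coefficients are fixed linear combinations of $*$-moments of the blocks of $H_{dN}/\sqrt N$. By hypothesis they converge to the corresponding coefficients of $\tau(p({\bf X}))$, so
\begin{equation}
\label{eq:Polynomials}
\E\tr p(X_N)\longrightarrow\tau(p({\bf X}))\quad\text{uniformly on }\calK_d.
\end{equation}

Let $c=1+P\|{\bf H}\|^2$ and $u=u(t)=1-(1+Pt)/c$, so that $f(t)=\log c+\log(1-u)$. For $k\geq1$ and $t\geq0$, integrating the finite geometric series gives $f=p_k-\rho_k$, where
\begin{equation*}
p_k(t)=\log c-\sum_{j=1}^{2k-1}\frac{u^j}{j},\qquad
\rho_k(t)=\int_0^u\frac{v^{2k-1}}{1-v}\,{\rm d}v.
\end{equation*}
For $v$ between $0$ and $u$ we have $1-v\geq1/c$. Hence, whatever the sign of $u$,
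\begin{equation*}
0\leq\rho_k(t)\leq\frac{c}{2k}\,u(t)^{2k}\qquad(t\geq0).
\end{equation*}
The spectrum of ${\bf X}$ lies in $[0,\|{\bf H}\|^2]$, where $0\leq u\leq1$. Together with \eqref{eq:Polynomials} for $p=u^{2k}$, this shows that $\tau(\rho_k({\bf X}))$ and $\E\tr\rho_k(X_N)$ both lie in $[0,\frac{c}{2k}+o(1)]$ as $N\to\infty$, uniformly in $\Phi$. Applying \eqref{eq:Polynomials} to $p_k$ now yields $\limsup_N\delta_N\leq\frac{c}{2k}$. As $k$ is arbitrary, \eqref{eq:Uniform} follows.

If $H_{dN}\in\class{B}_{d,N}$, then $C(H_{dN})=\max\Psi_{H_{dN}}$. Also $I(x_N;(y_N,H_{dN}))=\Psi_{H_{dN}}(\Phi_0)$, by the case of equality in \eqref{eq:Gibbs}. After division by $dN$, both quantities are within $\delta_N$ of $C({\bf H})$.
\end{IEEEproof}

\section{Free probability theory}
\label{Appendix:FreeProbability}

Theorem~\ref{Theorem:Asymptotic} requires only the following definitions; see \cite{NiSp06} for background. A tracial state on a unital $C^*$-algebra $\calA$ is a linear map $\varphi:\calA\to\C$ with $\varphi(1)=1$, $\varphi(a^*a)\geq0$ and $\varphi(ab)=\varphi(ba)$. The induced state on ${\rm M}_d(\calA)$ is $\tau({\bf X})=\frac1d\sum_i\varphi({\bf X}_{i,i})$.

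The $*$-moments of a family of $N\times N$ random matrices are the numbers $\E\tr w$, where $w$ is a word in the matrices and their adjoints. The family converges in $*$-distribution to a family in $\calA$ if each $*$-moment converges, as $N\to\infty$, to the value of $\varphi$ on the same word in the limiting family.

\end{document}
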